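# When Random Walks Find Their Way: A Sharp Threshold for Recovering Geodesic Distance from Discounted Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk distances are a standard way to compare vertices in graph-based learning. On large neighborhood graphs, however, expected hitting times degenerate to a function of the target's degree. A popular repair is the discounted hitting distance $-\log\mathbb E[\gamma^{T}]$, but it has remained unclear for which discounts $\gamma$ the repair works. We answer this question for undirected neighborhood graphs of radius $\varepsilon$ on $n$ points sampled from a closed manifold of dimension $d\ge2$, at every degree $D\gg\log n$. For $\gamma\ge1/2$, the rescaled distance converges to geodesic distance if and only if $1-\gamma\gg\varepsilon^2\log^2(n\varepsilon^2)$. Below this threshold it degenerates, and at the threshold its limit is an explicit affine function of geodesic distance. After subtracting a known function of the target's degree, a fixed discount estimates geodesic distance from an $\varepsilon$-graph with error $O(\log n/D+\varepsilon\log(1/\varepsilon))$. The exponent of $D$ does not depend on the dimension, whereas shortest paths incur error $\Omega(D^{-2/(d+1)})$.

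## 1 Introduction

Many learning algorithms start by joining nearby data points and then measuring distances in the resulting graph. Counting hops is the simplest choice, but it relies on a single route between two vertices. Random walks use every route, so hitting times look like a better choice. Yet on a large neighborhood graph, the walk forgets where it started long before it finds a given vertex. The expected hitting time then reflects only the degree of the target, an effect known as getting *lost in space* (von Luxburg et al., 2014).

A natural remedy is to discount long walks. If $T_y$ is the time needed to hit $y$, one uses $-\log\mathbb E_x[\gamma^{T_y}]$ as the distance from $x$ to $y$. This quantity appears in network analysis, metric recovery and reinforcement learning (Kivimäki et al., 2014; Hashimoto et al., 2015; Myers et al., 2024). After rescaling, it tends to the expected hitting time as $\gamma\to1$. So how much discounting is needed to keep the geometry?

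The difficulty is that the distance is determined by rare events. It is the logarithm of a vanishing probability of hitting one vertex, which convergence to a diffusion does not control. Moreover, in a sparse graph, sampling noise gives each vertex a random drift that can be far larger than the effect of the discount.

We avoid pointwise control of this drift by working with quadratic forms. The logarithm of a ratio of discounted occupancies satisfies an energy inequality, and in that inequality the sampling noise cancels to first order.

Our main contribution is a finite-sample formula for the discounted hitting distance. It is the sum of a *travel cost*, proportional to geodesic distance, and a *search cost*, which depends only on the target's degree. Comparing the two locates the threshold. Subtracting the search cost gives an estimator of geodesic distance whose sampling error is nearly inversely proportional to the degree, in every dimension and for unknown nonuniform densities.

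## 2 Related Work

This paper draws on work about random-walk distances, metric recovery and Green functions.

### 2.1 Random-walk distances

Von Luxburg et al. (2014) proved that hitting and commute times degenerate on large geometric graphs. For one family of repairs, the $p$-resistances, Alamgir & von Luxburg (2011) found a phase transition in the parameter $p$.

The family studied here has several names. It is the Green distance of a killed walk (Blachère & Brofferio, 2007), and the successor distance of an uncontrolled chain (Myers et al., 2024). Its rescaled symmetrization is the free energy, or potential, distance with unit edge costs (Kivimäki et al., 2014; Françoisse et al., 2017).

The closest earlier work is by Hashimoto et al. (2015), who proposed this family as a consistent replacement for hitting times. They treat the time to hit a *neighborhood* of the target, take $1-\gamma$ proportional to $\varepsilon^2$ with a large constant, and require degree $\omega(n^{2/(d+2)}\log^{d/(d+2)}n)$. Their graphs may be directed, while ours may not. We treat the vertex-to-vertex distance, allow degrees just above $\log n$, and obtain both a rate and a necessary and sufficient condition on $\gamma$.

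### 2.2 Recovering distances from unweighted graphs

Shortest paths underlie Isomap (Tenenbaum et al., 2000). On nearest-neighbor graphs, hop counts converge to a conformally changed metric (Alamgir & von Luxburg, 2012). On $\vareps$-graphs, Arias-Castro et al. (2021) bound their error as estimates of latent distance. Dani et al. (2022) improve the bounds for uniform samples by combining hop counts with common-neighbor counts. Their long-range error retains a term of order $D^{-2/(d+1)}$. The corresponding term in our bound is $\log n/D$.

### 2.3 Decay of Green functions

Varadhan (1967) linked geodesic distance to the logarithm of a diffusion's resolvent. Our proofs use exponential conjugation (Combes & Thomas, 1973; Davies, 1987), ratios of supersolutions (Agmon, 1982; Devyver et al., 2014), and the moment method of Nash (1958), as adapted to graphs by Barlow (2004). What we add is a way to apply these tools to a sparse random sample while keeping the exact exponent, up to an error quadratic in the sampling noise.

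## 3 Discounted distances on geometric graphs

We first describe the model and the two costs, and then show that their sum approximates the distance.

### 3.1 Preliminaries

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, with dimension $d\ge2$ and geodesic distance $\rho$. Draw $n$ points independently from a probability measure $\mu$ with positive Lipschitz density $p$.

**Definition 1.** An *$(\varepsilon,\lambda)$-graph* is a simple undirected graph on the sample that joins every pair with $\rho\le(1-\lambda)\varepsilon$ and no pair with $\rho>\varepsilon$.

The remaining pairs may be joined arbitrarily. We write
$$D=n\varepsilon^d,\qquad \eta=\lambda+\frac{\log n}{D}.$$
The definition covers the usual constructions.

- The geodesic $\varepsilon$-graph has $\lambda=0$. On a submanifold of Euclidean space, the graph built from ambient distances has $\lambda=O(\varepsilon^2)$.
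- Suppose $p$ is smooth and $\log n\ll k\ll n$. Multiply the metric tensor by $p^{2/d}$, so that $\mu$ becomes the volume measure. Small balls in the old metric are balls in the new one, up to a factor $1+O(\varepsilon)$ in radius. By Chernoff's bound, the symmetric and mutual $k$-nearest-neighbor graphs are then, with high probability, $(\varepsilon,\lambda)$-graphs for the new metric. Here $\varepsilon\asymp(k/n)^{1/d}$ and $\lambda=O(\varepsilon+\sqrt{\log n/k})$.

Let $P$ be the transition matrix of the simple random walk. Put $\mathrm{vol}=\sum_u\deg(u)$ and $\pi(u)=\deg(u)/\mathrm{vol}$. For a discount $\gamma\in[1/2,1)$, define
$$\beta=\frac{1-\gamma}{\gamma},\qquad \mathsf R=(1-\gamma)\sum_{j\ge0}\gamma^jP^j,\qquad R(x,y)=\frac{\mathsf R(x,y)}{\pi(y)}.$$
By reversibility, $R$ is symmetric. The *discounted hitting distance* is
$$H_\gamma(x,y)=-\log\mathbb E_x[\gamma^{T_y}]=\log R(y,y)-\log R(x,y).\tag{1}$$
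The second equality follows from the strong Markov property at $T_y$; see, for example, Myers et al. (2024).

Inner products and norms of vertex functions are taken in $L^2(\pi)$. We write $\mathrm{Av}$ for the average over ordered adjacent pairs $(u,v)$, and set
$$\Delta f=f(v)-f(u),\qquad \mathcal E(f)=\tfrac12\mathrm{Av}[(\Delta f)^2],\qquad \psi(s)=\cosh s-1.$$

### 3.2 Travel and search costs

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\Lambda(s)$ be the mean of $\psi(sa_1)$ over $a\in\mathbb B$.

> **Definition 2.** Let $\theta>0$ solve $\Lambda(\theta)=\beta$. The **travel rate** and the **search cost** are
> $$\kappa=\frac{\theta}{\varepsilon},\qquad S(y)=\log\Bigl(1+(1-\gamma)\frac{\mathrm{vol}}{\deg(y)}\Bigr).$$

We have $\theta^2\asymp\beta\le1$, and $\theta^2\sim2(d+2)(1-\gamma)$ as $\gamma\to1$.

**Geometric interpretation.** Suppose the walk dies with probability $1-\gamma$ at each step. For uniform steps in a Euclidean ball of radius $\varepsilon$, the function $e^{\kappa z_1}$ grows in expectation at exactly the rate that offsets this killing. Crossing a distance $r$ should therefore cost $\kappa r$ in log-probability. The walk must then find one particular vertex among the many within its reach, which costs about $S(y)$.

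**Expected hitting times as a special case.** As $\gamma\to1$, the ratio $H_\gamma/(1-\gamma)$ tends to $\mathbb E_xT_y$, and $S(y)/(1-\gamma)$ tends to $\mathrm{vol}/\deg(y)$. The search cost thus extends the formula of von Luxburg et al. (2014) to discounted walks.

### 3.3 Theoretical results

We begin with the energy inequality, which holds on every connected graph.

**Lemma 1.** *Fix vertices $x,y$ and let $h=\frac12\log\bigl(R(\cdot,y)/R(\cdot,x)\bigr)$. For every $f\ge0$,*
$$\mathrm{Av}\bigl[f(u)f(v)\,\psi(\Delta h)\bigr]\le\mathcal E(f)+\beta\|f\|^2 .\tag{2}$$

The proof is in Appendix D. Sliding a test function $f$ along a geodesic gives the harder direction of our main result.

> **Theorem 1.** *Fix $M$, $p$ and $r_0>0$. There are $c,C>0$ with the following property. Suppose $\varepsilon\le c$, $\eta\le c$ and $\gamma\in[1/2,1)$. With probability at least $1-1/n$, every $(\varepsilon,\lambda)$-graph is connected, and all its vertices $x,y$ with $\rho(x,y)\ge r_0$ satisfy*
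> $$\bigl|H_\gamma(x,y)-S(y)-\kappa\rho(x,y)\bigr|\le C\bigl(\eta\kappa+\log(2+\kappa)\bigr).\tag{3}$$
> *If $\kappa\le1$, they also satisfy*
> $$\bigl|H_\gamma(x,y)-S(y)\bigr|\le C\bigl(\eta S(y)+\kappa^2\bigr).\tag{4}$$

The proof is completed in Appendix E. To state the phase transition, put $\ell=\log(n\varepsilon^2)$.

**Corollary 1.** *Let $n\to\infty$ with $\varepsilon\to0$ and $\eta\to0$, and let $\gamma\in[1/2,1)$ depend arbitrarily on $n$. Fix $0<r_0<\operatorname{diam}M$. The following limits hold in probability, uniformly over pairs with $\rho(x,y)\ge r_0$.*

1. *If $\kappa/\ell\to0$, then $H_\gamma(x,y)/S(y)\to1$.*
2. *If $\kappa/\ell\to a\in(0,\infty)$, then $H_\gamma(x,y)/\ell-\bigl(1+a\rho(x,y)\bigr)\to0$.*
3. *If $\kappa/\ell\to\infty$, then $H_\gamma(x,y)/\kappa-\rho(x,y)\to0$.*

*Consequently, some rescaling of $H_\gamma$ converges to $\rho$ on these pairs if and only if*
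$$\frac{1-\gamma}{\varepsilon^2\log^2(n\varepsilon^2)}\to\infty .$$

In particular, the vertex-to-vertex distance is still lost in space at the diffusive scaling $1-\gamma\asymp\varepsilon^2$.

## 4 Using discounted distances for metric recovery

The search cost can be read off the graph, so we can subtract it:
$$\hat\rho(x,y)=\frac{H_\gamma(x,y)-S(y)}{\kappa}.$$
This requires one sparse linear system per target. It uses no knowledge of the density, and it uses $d$ and $\varepsilon$ only to set the unit of length. Dividing (3) by $\kappa$ gives the following guarantee.

**Corollary 2.** *On the event of Theorem 1, all pairs with $\rho(x,y)\ge r_0$ satisfy*
$$|\hat\rho(x,y)-\rho(x,y)|\le C\Bigl(\eta+\frac{\log(2+\kappa)}{\kappa}\Bigr).$$
*Thus $\hat\rho$ is consistent whenever $\eta\to0$ and $\kappa\to\infty$. For an $\varepsilon$-graph and $\gamma=1/2$, its error is $O\bigl(\log n/D+\varepsilon\log(1/\varepsilon)\bigr)$.*

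Individual degrees fluctuate by a relative amount of order $D^{-1/2}$, so the sampling error here is essentially the square of the local noise. Hop counts behave worse.

**Proposition 1.** *Consider the $\varepsilon$-graph of a uniform sample from $\mathbb R^d/\mathbb Z^d$, with $D\ge1$. Condition on two sample points at distance $r\in[r_0,1/4]$. With probability at least $1-Ce^{-c/\varepsilon}$, their hop count $m$ satisfies $\varepsilon m\ge r+cD^{-2/(d+1)}$.*

The proof is in Appendix F. For example, when $d=9$ and $\varepsilon\le1/D$, rescaled hop counts have error at least of order $D^{-1/5}$, while $\hat\rho$ has error $O(\log n/D)$.

## 5 Conclusion

The discounted hitting distance on a neighborhood graph splits into a travel cost and a search cost. It recovers the geometry exactly when travel dominates, which happens when $1-\gamma\gg\varepsilon^2\log^2(n\varepsilon^2)$. Removing the search cost widens the range of useful discounts and gives a sampling error whose exponent does not deteriorate with dimension.

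**Limitations.** The proofs use reversibility and do not cover directed graphs. They also assume that $M$ has no boundary, that $d\ge2$ and that $\gamma\ge1/2$. The constants depend on the dimension. We do not claim that Corollary 2 is minimax optimal among all estimators.

---

## A Sampling Estimates

Constants depend only on $M$, $p$ and $r_0$. Put $\delta=\sqrt\eta$. We often use $\kappa\varepsilon=\theta\le C$ and $\varepsilon\ge n^{-1/d}$.

Partition $M$ into the Voronoi *cells* $Q$ of a maximal $\varepsilon/20$-separated set of centers $c_Q$. Each cell has diameter at most $\varepsilon/10$ and measure $\asymp\varepsilon^d$. A ball of radius $O(\varepsilon)$ meets $O(1)$ cells.

A *kernel* is a measurable function $W:M^2\to[-1,1]$ that vanishes where $\rho>\varepsilon$. With $\mu_n$ denoting the empirical measure, put
$$\overline W(z)=\int W(z,z')\,d\mu(z'),\qquad N^W_{Q,Q'}=n^2\int_Q\int_{Q'}W(z,z')\,d\mu(z')\,d(\mu_n-\mu)(z).$$

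**Lemma 2.** *Fix a deterministic family of $n^{O(1)}$ kernels, closed under transposition. With probability at least $1-1/n$, every cell contains $\asymp D$ vertices, every $N^W_{Q,Q'}$ is $O(\delta D^2)$, and every $(\varepsilon,\lambda)$-graph satisfies*
$$\sum_{v\sim u}W(u,v)=n\overline W(u)+O(\delta D),\tag{5}$$
$$\sum_{u\in Q,\,v\in Q',\,u\sim v}W(u,v)=n^2\int_Q\int_{Q'}W\,d\mu\,d\mu+N^W_{Q,Q'}+N^{W^\top}_{Q',Q}+O(\eta D^2)\tag{6}$$
*for all vertices $u$, cells $Q,Q'$ and kernels $W$ in the family.*

*Proof.* Bernstein's inequality and a union bound give the cell counts, the bound on $N^W_{Q,Q'}$, and (5) for the geodesic $\varepsilon$-graph. They also show that each vertex has $O(\eta D)$ other vertices at distances in $((1-\lambda)\varepsilon,\varepsilon]$. The optional edges therefore change (5) by $O(\eta D)$ and (6) by $O(\eta D^2)$.

For (6), expand $\mu_n\otimes\mu_n$ around $\mu\otimes\mu$. The remainder is $\sum_{i,j}g(X_i,X_j)$, where the $X_i$ are the sample points and $g$ is the doubly centered, symmetrized version of $W\mathbf 1_{Q\times Q'}$. All diagonal terms together contribute $O(D)$.

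We use the inequality of Giné et al. (2000) in the following form. For a bounded, symmetric, doubly centered $g$ and $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\Bigl|\sum_{i\ne j}g(X_i,X_j)\Bigr|\le C\Bigl(t\,n\|g\|_{L^2(\mu\otimes\mu)}+t^{3/2}\sqrt n\sup_z\|g(z,\cdot)\|_{L^2(\mu)}+t^2\|g\|_\infty\Bigr).$$
Here the three norms are $O(\varepsilon^d)$, $O(\varepsilon^{d/2})$ and $O(1)$. Taking $t=C\log n$ and using $D\ge\log n$ gives $O(D\log n)=O(\eta D^2)$. ∎

The family we need consists of the kernels defined in Appendices C and D. There are $O((1+\kappa)^{2d})=n^{O(1)}$ of them, and they do not depend on the sample. From now on we work on the event of Lemma 2. On this event the graph is connected, $\deg\asymp D$, $\mathrm{vol}\asymp nD$, $\pi\asymp1/n$, and $\pi(B(z,r))\asymp r^d$ for $\varepsilon\le r\le1$.

Let $\mathcal E_B$ denote the part of $\mathcal E$ contributed by edges inside $B$.

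**Lemma 3.** *For all $z\in M$ and $r\ge\varepsilon$,*
$$\min_b\sum_{u\in B(z,r)}\pi(u)(f(u)-b)^2\le C(r/\varepsilon)^2\,\mathcal E_{B(z,2r)}(f).$$

*Proof.* Let $\bar f_Q$ be the mean of $f$ over the vertices of $Q$. Choose a partition of unity $\chi_Q$ that is $C/\varepsilon$-Lipschitz and supported in the balls $B(c_Q,\varepsilon/10)$. Put $\hat f=\sum_Q\bar f_Q\chi_Q$. On a cell $Q$,
$$|\hat f-\bar f_Q|+\varepsilon|\nabla\hat f|\le C\sum_{Q'}|\bar f_{Q'}-\bar f_Q|,$$
where $Q'$ ranges over the cells for which the support of $\chi_{Q'}$ meets $Q$.

For each such $Q'$, the vertices of $Q\cup Q'$ form a clique. Hence both $\varepsilon^d(\bar f_Q-\bar f_{Q'})^2$ and $\sum_{u\in Q}\pi(u)(f(u)-\bar f_Q)^2$ are at most $C\mathcal E_{Q\cup Q'}(f)$.

Geodesic balls of radius $s$ in $M$ satisfy $\min_b\int(\hat f-b)^2\le Cs^2\int|\nabla\hat f|^2$ (Buser, 1982). Apply this with $s=r+\varepsilon/10$ and sum over cells. ∎

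The next lemma is the first-order cancellation.

**Lemma 4.** *Let $W$ be a symmetric kernel in the family. Suppose $|\overline W|\le a\varepsilon^d$ on every cell that meets the support of $f$. Then*
$$\bigl|\mathrm{Av}[W(u,v)f(u)^2]\bigr|\le C(a+\eta)\|f\|^2+C\delta\|f\|\,\mathcal E(f)^{1/2}.$$

*Proof.* Put $g=f^2$, with cell means $\bar g_Q$, and put $\zeta(u)=\sum_{v\sim u}W(u,v)$. On the relevant cells, (5) gives $|\zeta|\le C(a+\delta)D$.

On these cells, both $n^2\int_Q\overline W\,d\mu$ and $\sum_{Q'}N_{Q,Q'}=n^2\int_Q\overline W\,d(\mu_n-\mu)$ are $O(aD^2)$. Summing (6) over $Q'$ therefore gives
$$\sum_{u\in Q}\zeta(u)=\sum_{Q'}(N_{Q',Q}-N_{Q,Q'})+O\bigl((a+\eta)D^2\bigr).$$
It follows that
$$\sum_ug(u)\zeta(u)=\sum_Q\sum_{u\in Q}(g(u)-\bar g_Q)\zeta(u)+\sum_{Q,Q'}N_{Q,Q'}(\bar g_{Q'}-\bar g_Q)+O\bigl((a+\eta)\,\mathrm{vol}\,\|f\|^2\bigr).$$
The first two terms on the right are bounded in absolute value by
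$$Ca\,\mathrm{vol}\,\|f\|^2+C\delta\sum_{\rho(u,v)\le2\varepsilon}|f(u)^2-f(v)^2|.$$
By Cauchy–Schwarz and Lemma 3 on the balls $B(c_Q,3\varepsilon)$, the last sum is at most $C\,\mathrm{vol}\,\|f\|\,\mathcal E(f)^{1/2}$. Divide by $\mathrm{vol}$. ∎

## B Heat Kernel Estimates

Put $L=I-P$, and let $Y_t$ be the continuous-time walk with semigroup $e^{-tL}$. Then $\mathsf R=\beta\int_0^\infty e^{-\beta t}e^{-tL}\,dt$.

Let $q_t^x$ be the $\pi$-density of $(Pe^{-tL})(x,\cdot)$, which is the law of $Y_t$ after one extra step. Then $\Gamma_t(x,y)=\langle q^x_{t/2},q^y_{t/2}\rangle$ is the density of $Pe^{-tL}P$. Put $s_t=\min(1,\varepsilon\sqrt{1+t})$.

**Lemma 5.** *For all vertices $x,y$ and all $t,r\ge0$:*

- *(a) $q^x_t\le Cs_t^{-d}$.*
- *(b) $\Pr_x[\rho(x,Y_t)\ge r]\le Ce^{-cr/s_t}$, and the same bound holds under $q_t^x$.*
- *(c) $\Gamma_t(x,y)\le Cs_t^{-d}e^{-c\rho(x,y)/s_t}$.*
- *(d) If $t\ge\varepsilon^{-2}$, then $|\Gamma_t(x,y)-1|\le Ce^{-c\varepsilon^2t}$.*

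*Proof.* **(a)** Cover $M$ by balls of radius $r\in[\varepsilon,1]$ whose doubles have bounded overlap. Lemma 3 gives
$$\|f\|^2\le C(r/\varepsilon)^2\mathcal E(f)+C'r^{-d}\|f\|_1^2.$$
The function $U(t)=\|q^x_t\|^2$ satisfies $U'=-2\mathcal E(q^x_t)$. Enlarging $C'$ ensures $U(0)\le2C'\varepsilon^{-d}$. While $U\ge2C'$, the choice $r=(2C'/U)^{1/d}$ gives $U'\le-c\varepsilon^2U^{1+2/d}$. Hence $U(t)\le Cs_t^{-d}$, and so $\Gamma_t\le Cs_t^{-d}$. Conditioning on the first jump gives
$$q_t^x(y)=e^{-t}q_0^x(y)+\int_0^te^{-t'}\Gamma_{t-t'}(x,y)\,dt'\le Cs_t^{-d},$$
since $s_t/s_{t-t'}\le\sqrt{1+t'}$.

**(b)** Write $q=q_t^x$, and put $m(t)=\langle q,\rho(x,\cdot)\rangle$ and $E(t)=-\langle q,\log q\rangle$. Differentiation gives
$$m'\le\tfrac\varepsilon2\mathrm{Av}|\Delta q|,\qquad E'=\tfrac12\mathrm{Av}[\Delta q\,\Delta\log q]\ge\mathrm{Av}\Bigl[\frac{(\Delta q)^2}{q(u)+q(v)}\Bigr].$$
By Cauchy–Schwarz, $m'\le\varepsilon\sqrt{E'}$. Part (a), Jensen's inequality and the bound $\langle1,e^{-\rho(x,\cdot)/s_t}\rangle\le Cs_t^d$ give
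$$d\log s_t-C\le E(t)\le d\log s_t+m(t)/s_t+C.$$
If $2\varepsilon\le s_t<1$, choose $t'$ with $s_{t'}=s_t/2$. Then
$$m(t)\le m(t')+\varepsilon\sqrt{t\,(E(t)-E(t'))}\le m(t')+s_t\sqrt{C+m(t)/s_t}.$$
For the remaining $t$, either $t<3$ or $s_t=1$, and $m(t)\le Cs_t$ directly. Thus the finite number $K=\sup_tm(t)/s_t$ satisfies $K\le\max(C,K/2+\sqrt{C+K})$, so $K\le C$. Removing the extra step changes the displacement by at most $\varepsilon$, and therefore
$$\mathbb E_x\rho(x,Y_t)\le Cs_t.\tag{7}$$
The strong Markov property now gives
$$\Pr_x\Bigl[\sup_{t'\le t}\rho(x,Y_{t'})\ge2r\Bigr]\le2\max_{z,\,t'\le t}\Pr_z[\rho(z,Y_{t'})\ge r]\le Cs_t/r.$$
This is at most $1/2$ when $r$ is a large multiple of $s_t$. Each exit overshoots by at most $\varepsilon\le s_t$, so iterating over successive exits proves (b).

**(c)** Every vertex is at distance at least $\rho(x,y)/2$ from $x$ or from $y$. Split the inner product defining $\Gamma_t$ accordingly. Apply (a) to one factor and (b) to the other.

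**(d)** Lemma 3 gives a spectral gap of at least $c\varepsilon^2$. Combine this with (a) in the identity $\Gamma_t-1=\langle q^x_{t/2}-1,q^y_{t/2}-1\rangle$. ∎

We have $\mathsf R=(1-\gamma)(I+\gamma P)+\gamma^2P\mathsf RP$. Thus, whenever $x$ and $y$ are equal or nonadjacent,
$$R(x,y)=\frac{1-\gamma}{\pi(y)}\mathbf 1_{x=y}+\gamma^2\beta\int_0^\infty e^{-\beta t}\Gamma_t(x,y)\,dt.\tag{8}$$
In particular, Lemma 5(c) gives
$$R(x,y)\le C\rho(x,y)^{-d}\qquad\text{if }\rho(x,y)>\varepsilon.\tag{9}$$

## C The Upper Bound on Occupancy

In Appendices C and D we assume $\rho(x,y)\ge r_0$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large constant.

**Lemma 6.** $-\log R(x,y)\ge\kappa\rho(x,y)-C\eta\kappa-C\log\kappa$.

*Proof.* Let $r_1$ be one fifth of the injectivity radius. Fix a smooth, nondecreasing, $1$-Lipschitz function $\chi$ that has slope one on $[r_1,3r_1]$ and is constant on each of $[0,r_1/2]$ and $[4r_1,\infty)$. Fix a $1/\kappa$-net of $M$ of size $O(\kappa^d)$. For each net point $o$, put $F_o=\kappa\,\chi(\rho(o,\cdot))$. This function is smooth, with $|\nabla F_o|\le\kappa$ and $|\nabla^2F_o|\le C\kappa$.

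**Step 1: conjugation.** Write $F=F_o$ and $b=\Lambda(\varepsilon|\nabla F|)$. The function $b$ is at most $\beta$ and is $C\beta$-Lipschitz. Consider the symmetric kernel
$$W(z,z')=\frac{\psi(F(z')-F(z))-\frac12(b(z)+b(z'))}{C\beta}\,\mathbf 1_{\rho(z,z')\le\varepsilon}.$$
For $z'=\exp_z(\varepsilon a)$, we have $F(z')-F(z)=\varepsilon\nabla F(z)\cdot a+O(\theta\varepsilon)$ and $d\mu(z')=p(z)\varepsilon^d(1+O(\varepsilon))\,da$. Hence $|\overline W|\le C\varepsilon^{d+1}$. Lemma 4 and the AM–GM inequality give, for every $f$,
$$\mathrm{Av}[f(u)^2\psi(\Delta F)]\le\mathcal E(f)+\beta(1+C\eta+C/\kappa)\|f\|^2 .$$

Put $\alpha=1-C_1(\eta+1/\kappa)$ with $C_1$ large. Our assumptions on $\eta$ and $\kappa$ ensure $\alpha\ge1/2$. Let $\Phi_o=e^{\alpha(F-F(x))}$. Using $\psi(\alpha s)\le\alpha\psi(s)$ and $2f(u)f(v)\le f(u)^2+f(v)^2$, we obtain
$$\langle f,\Phi_o^{-1}L\Phi_of\rangle=\mathcal E(f)-\mathrm{Av}[f(u)f(v)\psi(\alpha\Delta F)]\ge-(1-1/\kappa)\beta\|f\|^2.$$
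Therefore $\Phi_o^{-1}e^{-tL}\Phi_o$ has operator norm at most $e^{(1-1/\kappa)\beta t}$.

**Step 2: pointwise bounds.** Define $t_0$ by $s_{t_0}=\max(\varepsilon,c_0/\kappa)$, with $c_0$ small. For $t\le t_0$ we have $\langle q^x_t,e^{2\kappa\rho(x,\cdot)}\rangle\le C$. This follows from Lemma 5(b) if $t_0>0$, and from $\kappa\varepsilon\le C$ if $t_0=0$. Lemma 5(a) then gives $\|\Phi_oq^x_{t_0}\|\le C\kappa^{d/2}$. By Step 1,
$$\langle q^x_{t_0+t},\Phi_o\rangle=\langle\Phi_oq^x_{t_0},\,\Phi_o^{-1}e^{-tL}\Phi_o\mathbf 1\rangle\le C\kappa^{d/2}e^{(1-1/\kappa)\beta t}.$$
Integrating in time and using $\mathsf R=(1-\gamma)I+\gamma P\mathsf R$ yields
$$\mathsf R\Phi_o(x)\le C\kappa^{d/2+1}.$$
In the other direction, (7) shows that the mean displacement under $\mathsf R(z,\cdot)$ is at most $C/\kappa$. Jensen's inequality therefore gives $\mathsf R\Phi_o(z)\ge c\,\Phi_o(z)$ at every vertex $z$.

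**Step 3: leaving a ball.** For $0<r\le r_1$, let $\tau$ be the first time at which $\rho(x,Y_t)\ge r$, and put $z=Y_\tau$. Extend the geodesic from $z$ through $x$ by a further length $r_1$. Let $o$ be a net point within $1/\kappa$ of its end. The extended geodesic is minimizing, so $F_o(z)-F_o(x)\ge\kappa r-2$. Thus
$$\kappa^C\ge\sum_o\mathsf R\Phi_o(x)\ge\mathbb E_x\Bigl[e^{-\beta\tau}\sum_o\mathsf R\Phi_o(Y_\tau)\Bigr]\ge c\,e^{\alpha\kappa r}\,\mathbb E_x[e^{-\beta\tau}].$$
This bound holds for every starting vertex.

**Step 4: chaining.** Put $j=\lceil\operatorname{diam}M/r_1\rceil$ and $r=\rho(x,y)/j-2\varepsilon-1/\kappa>0$. During $j$ successive exits of radius $r$, the walk stays at distance at least $\varepsilon+1/\kappa$ from $y$. The strong Markov property, Step 3 and (9) give
$$R(x,y)\le\bigl(\kappa^Ce^{-\alpha\kappa r}\bigr)^j\,C\kappa^d.$$
Finally, $j$ is a constant and $j\alpha\kappa r\ge\kappa\rho(x,y)-C\eta\kappa-C$. ∎

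## D The Lower Bound on Occupancy

*Proof of Lemma 1.* The positive functions $g_1=R(\cdot,x)$ and $g_2=R(\cdot,y)$ satisfy $Pg_i\le(1+\beta)g_i$. By AM–GM,
$$f(u)f(v)e^{\Delta h}\le\frac12\Bigl(f(u)^2\frac{g_2(v)}{g_2(u)}+f(v)^2\frac{g_1(u)}{g_1(v)}\Bigr).$$
The average of the right side is at most $(1+\beta)\|f\|^2$. By symmetry, the average of the left side equals $\mathrm{Av}[f(u)f(v)\psi(\Delta h)]+\|f\|^2-\mathcal E(f)$. ∎

Let $r\ge\max(\varepsilon,1/\kappa)$. Take $f$ in (2) to be a $1/r$-Lipschitz cutoff that equals one on $B(z,r)$ and vanishes outside $B(z,2r)$. Since $\psi(s)\ge s^2/2$, this gives the coarse bound
$$\mathcal E_{B(z,r)}(h)\le C\theta^2r^d.\tag{10}$$

**Lemma 7.** $-\log R(x,y)\le\kappa\rho(x,y)+C\eta\kappa+C\log\kappa$.

*Proof.* **Step 1: reduction to local averages.** Call a probability $\pi$-density *local at $x$* if it is supported in $B(x,C/\kappa)$ and bounded by $C\kappa^d$. By Lemma 3 and (10), the squared $L^2(\pi)$ distance from $h$ to some constant on this ball is at most $C\kappa^{-d}$. Cauchy–Schwarz then shows that any two densities local at $x$ give averages of $h$ that differ by $O(1)$.

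Let $\bar q=\beta\int_{1/\beta}^{2/\beta}q^x_t\,dt$. By Lemma 5, $\bar q\le C\kappa^d$, and at least half its mass lies in $B(x,C/\kappa)$. Conditioning on that ball gives a local density $\nu_x\le2\bar q$. Define $\nu_y$ in the same way.

If $g>0$ and $Pg\le(1+\beta)g$, then $Pe^{-tL}g\le(1+\beta)e^{\beta t}g$. Hence $\langle\nu_x,g\rangle\le Cg(x)$, and Jensen's inequality gives
$$\langle\nu_x,\log R(\cdot,y)\rangle\le\log R(x,y)+C.$$
Also $R(\cdot,x)\ge c\bar q\ge c'\nu_x$, so
$$\langle\nu_x,\log R(\cdot,x)\rangle\ge\langle\nu_x,\log\nu_x\rangle-C\ge-C.$$
These two bounds and their counterparts at $y$ give
$$-\log R(x,y)\le\langle\nu_y,h\rangle-\langle\nu_x,h\rangle+C.\tag{11}$$

**Step 2: a moving test function.** For every pair of points of the net in Appendix C, fix a minimizing geodesic. Choose one whose ends are within $1/\kappa$ of $x$ and $y$, and let $l$ be its length.

Use Fermi coordinates $z=(z_1,z^\perp)$ along this geodesic, extended slightly past its ends. Because the geodesic is minimizing, these coordinates are valid on a tube whose radius depends only on $M$. The metric tensor is $I+O(|z^\perp|^2)$.

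Everything below takes place within $O(\kappa^{-1/2})$ of the geodesic. There, nearby points satisfy $\rho(z,z')=(1+O(1/\kappa))|z-z'|$, and $\mu$ has a Lipschitz density $\tilde p\asymp1$ in the coordinates. Put
$$F=\kappa z_1,\qquad k=h-F.$$
We use the two kernels
$$\frac{\psi(\Delta F)-\beta}{C\theta^2}\mathbf 1_{\rho\le\varepsilon}\qquad\text{and}\qquad\frac{\sinh(\Delta F)}{C\theta}\mathbf 1_{\rho\le\varepsilon},\tag{12}$$
set to zero outside the tube. Both satisfy $|\overline W|\le C\varepsilon^d/\kappa$ in the region under consideration. For the first this follows from $\Lambda(\theta)=\beta$, and for the second from oddness.

Fix a smooth $\varphi\ge0$ supported in $\mathbb B$, with $\int\varphi^2=1$. Choose a constant $A\ge1$ such that $A/\kappa\ge100\varepsilon$. For $t\in[0,l]$, define
$$w=\frac A\kappa\sqrt{1+\kappa\min(t,l-t)},\qquad f(z)=\frac{\varphi((z-te_1)/w)}{\tilde p(z)},\qquad \sigma=\delta+\frac1{\kappa w}.$$
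The function $f$ is bounded and $C/w$-Lipschitz. Since $w\le C\kappa^{-1/2}$, we have
$$\frac\varepsilon w\le\theta\sigma,\qquad\frac1\kappa\le C\sigma^2,\qquad\Bigl|\frac{dw}{dt}\Bigr|\le C\sigma,\qquad\|f\|^2\le Cw^d,\qquad\mathcal E(f)\le C\theta^2\sigma^2w^d.$$

**Step 3: convexity.** Since $\psi''\ge1$,
$$\psi(\Delta h)\ge\psi(\Delta F)+\sinh(\Delta F)\,\Delta k+\tfrac12(\Delta k)^2.$$
Insert this in (2). Writing $I=\mathrm{Av}[f(u)f(v)\sinh(\Delta F)\Delta k]$, we obtain
$$\begin{aligned}I+\tfrac12\mathrm{Av}[f(u)f(v)(\Delta k)^2]&\le\mathcal E(f)+\tfrac12\mathrm{Av}[(\Delta f)^2\psi(\Delta F)]-\mathrm{Av}[f(u)^2(\psi(\Delta F)-\beta)]\\&\le C\theta^2\sigma^2w^d.\end{aligned}\tag{13}$$
The last inequality is Lemma 4 applied to the first kernel in (12).

Let $\mathcal Q$ be the set of cells within $2\varepsilon$ of the support of $f$, so $|\mathcal Q|\asymp(w/\varepsilon)^d$. For $Q\in\mathcal Q$, let $\omega_Q$ be the root mean square of $k(u)-k(v)$ over all pairs of vertices in $B(c_Q,3\varepsilon)$. Let $f_Q$ be the infimum of $f$ on $B(c_Q,6\varepsilon)$. On that ball, $f=f_Q+O(\sigma)$. Define
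$$\Omega^2=\frac1{|\mathcal Q|}\sum_Qf_Q^2\omega_Q^2,\qquad\Omega'=\frac1{|\mathcal Q|}\sum_Q(f_Q+\sigma)\omega_Q.$$
Lemma 3 gives $\varepsilon^d\omega_Q^2\le C\mathcal E_{B(c_Q,6\varepsilon)}(k)$. Together with (10) and $|\Delta F|\le C\theta$, this shows that the mean of $\omega_Q^2$ is at most $C\theta^2$. Consequently,
$$\mathrm{Av}[f(u)f(v)(\Delta k)^2]\ge cw^d\Omega^2,\qquad\Omega'\le\Omega+C\theta\sigma.\tag{14}$$

**Step 4: the linear term is a derivative.** Let $\bar k$ equal, on each cell, the mean of $k$ over the vertices of that cell. Split $k=(k-\bar k)+\bar k$ in the sum $\mathrm{vol}\cdot I$.

By antisymmetry, the part $k-\bar k$ contributes
$$-2\sum_u(k-\bar k)(u)\,f(u)\sum_{v\sim u}f(v)\sinh(\Delta F).$$
By (5) for the second kernel in (12), the inner sum is $O(\theta\sigma D)$. Also $\sum_{u\in Q}|k-\bar k|\le CD\omega_Q$. This contribution is therefore $O(\theta\sigma D^2|\mathcal Q|\,\Omega')$.

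For the part $\bar k$, fix cells $Q,Q'$ within $2\varepsilon$ of each other. Then $\Delta\bar k$ is constant on $Q\times Q'$ and has size $O(\omega_Q)$. Its coefficient is
$$\sum_{u\in Q,\,v\in Q',\,u\sim v}f(u)f(v)\sinh(\Delta F)=n^2\!\int_Q\!\int_{Q'}(f\tilde p)(z)^2\sinh\bigl(\kappa(z_1'-z_1)\bigr)\mathbf 1_{|z'-z|\le\varepsilon}\,dz'dz+O\bigl(\theta\sigma(f_Q+\sigma)D^2\bigr).$$
To verify this, replace each factor $f$ on both sides by $f_Q$, and apply (6). Then replace the geodesic ball by the coordinate ball and $\tilde p(z')$ by $\tilde p(z)$. These last two replacements cost $O(\theta f_Q^2D^2/\kappa)$.

Put $m_\theta=\int_{\mathbb B}a_1\sinh(\theta a_1)\,da\asymp\theta$, and define
$$J(a)=\frac{\cosh\bigl(\theta\sqrt{1-|a^\perp|^2}\bigr)-\cosh(\theta a_1)}{\theta m_\theta}\,\mathbf 1_{\mathbb B}(a),\qquad\tilde k(z)=\int J(a)\,\bar k(z+\varepsilon a)\,da.$$
The function $J$ is nonnegative and $C$-Lipschitz, and $-\partial_1J=\sinh(\theta a_1)/m_\theta$ on $\mathbb B$. Integration by parts shows that $\int J=1$. For $z\in Q$, it follows that
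$$\int_{\mathbb B}\sinh(\theta a_1)\bigl(\bar k(z+\varepsilon a)-\bar k(z)\bigr)\,da=\varepsilon m_\theta\,\partial_1\tilde k(z),\qquad|\nabla\tilde k(z)|\le\frac{C\omega_Q}{\varepsilon}.$$

Write $[g]_t=\int\varphi(\xi)^2g(te_1+w\xi)\,d\xi$. Summing over cells, and using $D^2|\mathcal Q|\asymp nDw^d$, gives
$$\mathrm{vol}\cdot I=nDw^d\Bigl(\varepsilon m_\theta[\partial_1\tilde k]_t+O(\theta\sigma\Omega')\Bigr),\qquad\bigl[|\nabla\tilde k|\bigr]_t\le\frac{C\Omega'}{\varepsilon}.\tag{15}$$

**Step 5: integration.** For almost every $t$,
$$\frac d{dt}[\tilde k]_t\le[\partial_1\tilde k]_t+\Bigl|\frac{dw}{dt}\Bigr|\,\bigl[|\nabla\tilde k|\bigr]_t.$$
Combining (13), (14) and (15), and recalling that $\mathrm{vol}\asymp nD$, we find
$$\varepsilon m_\theta\frac d{dt}[\tilde k]_t\le-c\,\Omega^2+C\theta\sigma\Omega+C\theta^2\sigma^2\le C\theta^2\sigma^2.$$
Since $\theta^2/(\varepsilon m_\theta)\asymp\kappa$,
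$$[\tilde k]_l-[\tilde k]_0\le C\kappa\int_0^l\sigma^2\,dt\le C\eta\kappa+C\log\kappa.$$

By construction, $[\tilde k]_0$ and $[\tilde k]_l$ are averages of $k$ against densities local at $x$ and at $y$. On their supports, $F=O(1)$ and $F=\kappa l+O(1)$, respectively. Step 1 now gives
$$\langle\nu_y,h\rangle-\langle\nu_x,h\rangle\le\kappa l+C\eta\kappa+C\log\kappa.$$
Since $l\le\rho(x,y)+2/\kappa$, the lemma follows from (11). ∎

## E Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* **The diagonal term.** Since $d\ge2$, Lemma 5(c,d) gives
$$\int_0^\infty|\Gamma_t(y,y)-1|\,dt\le C\varepsilon^{-d}\log(1/\varepsilon)\le Cn\eta.$$
By (8) and $\pi(y)\asymp1/n$,
$$R(y,y)=1+(1+O(\eta))\frac{1-\gamma}{\pi(y)}.$$
Therefore
$$|\log R(y,y)-S(y)|\le C\eta\min(1,S(y)).\tag{16}$$

**Large $\kappa$.** If $\kappa\ge\kappa_0$, then (3) follows from (1), (16) and Lemmas 6 and 7.

**Bounded $\kappa$.** Suppose $\kappa\le\kappa_0$. Since $\rho(x,y)\ge r_0$, Lemma 5(c,d) gives
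$$\int_0^\infty|\Gamma_t(x,y)-1|\,dt\le C\varepsilon^{-2},$$
and also $\Gamma_t(x,y)\ge1/2$ for $t\ge C\varepsilon^{-2}$. We have $\beta\varepsilon^{-2}\asymp\kappa^2\le\kappa_0^2$. Hence (8) gives $|R(x,y)-1|\le C\kappa^2$ and $R(x,y)\ge c$, so $|\log R(x,y)|\le C\kappa^2$. Together with (1) and (16), this proves (3) in this range and also proves (4). ∎

*Proof of Corollary 1.* We have $n\varepsilon^2\ge D\to\infty$ and $(1-\gamma)/\pi(y)\asymp\kappa^2n\varepsilon^2$.

When $\kappa\ge1$, it follows that $S(y)=\ell+2\log\kappa+O(1)$. All three limits then follow from (3).

When $\kappa\le1$, concavity gives $S(y)\ge\kappa^2\log(1+cn\varepsilon^2)$. The right side of (4) is then $o(S(y))$, which proves the first limit in this case too.

If $\kappa/\ell$ does not tend to infinity, then the first or second regime holds along a subsequence. Take two sources at different limiting distances, both larger than $r_0$, from a common target. In neither regime does the ratio of their values of $H_\gamma$ approach the ratio of their geodesic distances. So no rescaling is consistent. Finally, $\kappa^2\asymp(1-\gamma)/\varepsilon^2$, which gives the stated form of the threshold. ∎

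## F Proof of Proposition 1

We have $\int_{\mathbb B}e^{sa_1}\,da\le Ce^ss^{-(d+1)/2}$. Choose $s=C'D^{2/(d+1)}\ge2$ so that $D\int_{\mathbb B}e^{sa_1}\,da\le e^{s-1}$.

Consider a self-avoiding path between the two points with $m\le(1+\frac1{2s})r/\varepsilon$ hops. Its length is below $1/2$, so its lift to $\mathbb R^d$ ends at the nearest lift of the target. Its first $m-1$ steps must advance at least $r-\varepsilon$ in the direction of the target. By exponential tilting, the expected number of such paths is at most
$$e^{-s(r/\varepsilon-1)}\Bigl(D\int_{\mathbb B}e^{sa_1}\,da\Bigr)^{m-1}\le e^{1+(s-1)m-sr/\varepsilon}.$$
Summing over the allowed values of $m$ gives at most $Ce^{-r/(2\varepsilon)}$. Outside an event of this probability, the hop count satisfies $\varepsilon m\ge r+r/(2s)$. ∎
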